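# Blind decomposition of a single unresolved first-order EPR spectrum in smoothed polynomial time

Claude

*Autonomous unpublished manuscript*

## Abstract

Blind separation of EPR spectra normally needs as many mixtures as there are radicals, and pure spectra that are independent or partly free of overlap. We show that one mixture is enough for isotropic first-order spectra with bounded nuclear spins and bounded groups of equivalent nuclei. A polynomial-time algorithm finds the number of radicals and the centre, concentration, spins and hyperfine couplings of each. It needs no library or starting guess, and exponentially many lines may fall within one line width.

The guarantee holds with high probability under four conditions. Centres and couplings carry independent random perturbations of inverse-polynomial size. Any two radicals share at most logarithmically many couplings, and each has two that the other lacks. The unknown line shapes are mixtures of Voigt profiles of sufficiently small inverse-polynomial width. The noise lies below the weakest line by a polynomial factor. A matching lower bound shows that the exponent in this noise condition is sharp. The results are asymptotic, and the polynomials have large degree.

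*Keywords:* EPR spectroscopy; Hyperfine structure; Blind source separation; Sparse component analysis; Super-resolution; Smoothed analysis

## 1. Introduction

An electron paramagnetic resonance (EPR) spectrum of a biological sample usually contains several radicals. One wants to identify and quantify them without knowing their spectra beforehand. Self-modeling and symmetry methods [1] and independent component analysis [2] have been used for this purpose. Chang et al. [3] replaced independence by sparsity and sought the pure spectra among the local maxima of the $L_2/L_1$ ratio.

They also recorded the limits of that approach. It fails on completely overlapping spectra, produces spurious solutions and is sensitive to noise. It cannot extract more sources than there are mixtures, and it merges species that always occur in the same proportions. The last two limits apply to every method that forms linear combinations of recordings.

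Hyperfine structure supplies further information, because the spectrum of a radical in solution is a convolution of simple splitting patterns. Cepstral analysis [4] and multiplet deconvolution [5,6] use this fact to obtain the couplings of one multiplet. A sum of multiplets no longer factors. Such sums are fitted by nonlinear optimization [7,8], with the spin systems supplied by the user and no guarantee of reaching the global optimum.

General recovery theorems do not close the gap. A radical with $n$ inequivalent protons has $2^n$ lines. Line-by-line recovery is stable when the lines are resolved [9]. For a cluster of $p$ lines spaced $\varrho$ times more finely than the resolution, the minimax amplitude error is of order $\varrho^{2p-1}$ times the noise [10]. Methods that need no separation approximate the signal, at a cost polynomial in the number of lines [11,12]. Algorithms for sums of products [13,14] require access to many separate variables, while a spectrum has only one. We know of no earlier polynomial-time guarantee for an unresolved mixture of even two unknown multiplets.

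This paper gives such a guarantee for any number of species, under the hypotheses of Section 2.1, and determines the noise level at which recovery becomes possible. Section 2 contains the model, the theorems and the procedure. Section 3 applies them to model systems, and Section 4 discusses their scope. The proofs are in Appendix A.

## 2. Theory

### 2.1. Blind source separation from one spectrum

Consider a group of $r$ equivalent nuclei of spin $(m-1)/2$ and coupling $a$. To first order, it multiplies the Fourier transform of the spectrum by $\psi(at/2)$, where

$$\psi(\theta)=\left(\frac{\sin m\theta}{m\sin\theta}\right)^r .\tag{1}$$

We call $\psi$ the *pattern* of the group. It determines $m$ and $r$. Throughout, $2\le m\le m_0$ and $1\le r\le m_0$ for a fixed constant $m_0$.

Species $k$ has concentration $c_k$, centre $g_k$, and $n_k$ groups with patterns $\psi_{kj}$ and couplings $a_k=(a_{kj})_j$. Put $\Pi_k(\theta)=\prod_j\psi_{kj}(\theta_j)$. For $t\ge0$, the transform of the recorded absorption spectrum is

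$$Y(t)=\sum_{k=1}^K F_k(t)+\mathrm{err}(t),\qquad F_k(t)=c_k\Lambda_k(t)e^{ig_kt}\,\Pi_k(ta_k/2).\tag{2}$$

Here $\Lambda_k$ is the transform of the line shape. A first-derivative recording gives $Y$ after division by $-it$. The weakest line of species $k$ has intensity $c_k/L_k$, where $L_k$ is the product of $m^r$ over its groups.

The hypotheses involve a size parameter $N$ and a bandwidth $T$.

**(H1)** $1\le K,n_k\le N$ and $0<c_k\le1$.

**(H2)** The couplings come from a common list, and a species uses each entry at most once. The centres, in $[-1,1]$, and the entries of the list, in $(0,1]$, are independent random variables with densities at most $N$. Everything else except the noise is fixed in advance.

**(H3)** Any two species share at most $\log N$ couplings. Each of the two has either two groups, or one group consisting of a single nucleus of spin at least 1, whose couplings the other does not use.

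**(H4)** Each line shape is a mixture of narrow Voigt profiles:
$$\Lambda_k(t)=\int e^{i\xi t-\gamma t-\sigma^2t^2/2}\,d\mu_k(\xi,\gamma,\sigma),$$
where $\mu_k$ is an unknown probability measure on $|\xi|\le T^{-2}$, $0\le\gamma,\sigma\le T^{-2}$.

Hypothesis (H2) is a smoothed model in the sense of Spielman and Teng [15]. It allows arbitrary nominal values, perturbed by amounts of order $1/N$. Hypothesis (H4) includes Lorentzian–Gaussian blends, which may differ between species.

### 2.2. Recovery and its noise threshold

An algorithm may evaluate $Y$ at points of its choice. Arithmetic operations and elementary functions have unit cost.

**Theorem 1.** *For every $m_0$ there are constants $C,N_0$ and a randomized algorithm with the following property. Let $N\ge N_0$ and $T=N^C$, and assume (H1)–(H4). Let $0<w\le\min_k c_k/L_k$ and $0<\varepsilon\le1$, with $\varepsilon w\ge2^{-N}$. Suppose that*

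$$|\mathrm{err}(t)|\le \varepsilon w/T\qquad(T\le t\le2T).$$

*Given $N,w,\varepsilon$, the algorithm uses $N^{O(1)}$ operations and values of $Y$ on $[T,2T]$. With probability at least $1-1/N$, over (H2) and its own randomness, it returns the following, up to ordering:*

1. *$K$, every $n_k$ and every pattern $\psi_{kj}$, exactly;*
2. *every coupling $a_{kj}$ to within $\varepsilon/N$;*
3. *every centre to within $1/N$, and every concentration to relative accuracy $1/N$.*

Appendices A.1–A.6 contain the proof. The noise may depend on all the parameters. It is unrestricted outside $[T,2T]$, so a broad background of any size is harmless if its transform obeys the bound on that band.

The number $w$ is exponentially small in the number of nuclei. The next theorem shows that this dependence is necessary, with the same exponent.

**Theorem 2.** *Fix $D>0$, let $n\to\infty$, and put $N=n^7$ and $w=2^{-n}$. There is a model satisfying (H1)–(H3), with one radical of concentration 1, $n$ inequivalent protons and a Lorentzian line of width $N^{-D}$, for which the following holds. For every estimator there is a noise with $\sup|\mathrm{err}|\le w^{1-o(1)}$ under which the estimator finds all couplings to within $1/N$ with probability at most $1/2+o(1)$. This is so even if it is given $Y(t)$ for all $t\geq 0$ and all the other parameters.*

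See Appendix A.7 for the proof. When $D\ge2C$, Theorem 1 solves the same instances at noise level $w/T=w^{1+o(1)}$.

### 2.3. Sparse components in the Fourier domain

Chang et al. [3], following [16], suggested looking for a transform that makes the sources sparser. For multiplets the Fourier transform does this. With $n$ protons and independent uniform angles, the $L_2/L_1$ ratio of $\Pi_k$ is $(\pi/2\sqrt2)^n$. That ratio is governed by values too rare to be seen on a band of polynomial length, so we work with a logarithm and an adjustable level $\tau$.

Write $\langle\cdot\rangle$ for the mean over $t\in[T,2T]$, and put $x=t/T$. For a residual signal $R$, define

$$\Psi(z)=\frac{z^2}{|z|^2}\log(1+|z|^2),\qquad J(\lambda)=\big\langle\Psi(R/\tau)\,e^{-i\lambda t}\big\rangle .\tag{3}$$

Define $\tilde J$ in the same way from $\tilde\Psi(z)=z^2/(1+|z|^2)$.

The logarithm comes from cepstral analysis [4], and phase doubling from carrier recovery [17]. Doubling removes the sign of $\Pi_k$, which is real because of the spectral symmetry used in [1]. As $\tau$ is lowered, the first substantial peak of $|J|$ appears at twice the centre of a true species. The peaks placed symmetrically around it determine the couplings of that species.

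Some species may be exponentially weaker than others. Those already found must therefore be refined and subtracted ever more accurately as $\tau$ falls.

### 2.4. Data processing procedure

Let $\kappa=N^{-C_0}$ and $\eta=N^{-C_1}$, with constants $C_0\ll C_1\ll C$ specified in Appendix A.1.

For each species found, we store its patterns and first estimates $\tilde c_k,\tilde g_k,\tilde a_k$. Its model is

$$M_k(t;\beta)=\tilde c_k\,e^{i\tilde g_kt}\Big(1+\sum_{d=0}^{2N}\beta^{(d)}P_d(x)\Big)\Pi_k(t\tilde a_k/2+x\beta').\tag{4}$$

The $P_d$ are the orthonormal Legendre polynomials on $[1,2]$. The parameters $\beta^{(d)}\in\mathbb C$ and $\beta'\in\mathbb R^{n_k}$ are regarded as one real vector $\beta$. The residual is $R=Y-\sum_kM_k(\cdot;\beta_k)$.

Put $\Pi_k^+=\prod_j(\psi_{kj}^2+\kappa^2)^{1/2}$. Let $\mathbb E$ denote the mean over independent uniform angles, and choose a power of two $Q_k$ with

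$$\eta^{20}\le\mathbb E\frac{(\Pi_k^+)^2}{Q_k^2+(\Pi_k^+)^2}\le5\eta^{20}.\tag{5}$$

Repeated halving finds one, since each halving multiplies the mean by at most 4. Set

$$\Theta_k=\tilde c_kQ_k,\quad b_k=\Big(1+\frac{\Pi_k^+(t\tilde a_k/2)^2}{Q_k^2}\Big)^{1/2},\quad V_k=\frac{\nabla_\beta M_k(t;0)}{\Theta_kb_k},\quad \Gamma_k=\operatorname{Re}\langle\overline{V_k}V_k^{\mathsf T}\rangle .$$

With $\operatorname{cl}(z)=z/(1+|z|^2)$, the refinement is a one-step robust regression (compare [18]):

$$\beta_k\leftarrow\beta_k+\frac{\tau}{\Theta_k}\Gamma_k^{-1}\operatorname{Re}\Big\langle\overline{V_k}\operatorname{cl}\Big(\frac{R}{\tau b_k}\Big)\Big\rangle .\tag{6}$$

The procedure starts with no species found.

1. Set every $\beta_k=0$. Let $\tau$ be the least power of two above $\eta^{-11}$.
2. If $\tau\le\varepsilon w$, stop. Output the patterns, $\tilde c_k$, $\tilde g_k$ and the couplings $\tilde a_k+2\beta_k'/T$.
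3. Compute $J$ on a grid of step $\eta^{10}/T$ in $[-2T,2T]$. A *peak* is a grid point at which $|J|$ is at least $\eta^{5/4}/2$ and is largest within distance $T^{-2/3}$, with ties going to the left. Its *height* is $|J|$.
4. If no height reaches $\eta$, apply (6) simultaneously to all found species with $\tau\le2\Theta_k$. Halve $\tau$ and go to step 2.
5. Otherwise extract a new species from the highest peak by the rules of Appendix A.5, and go to step 1.

## 3. Results for model systems

### 3.1. Completely overlapping radicals

Take $K\le n$ radicals, each with $n$ inequivalent protons and concentration in $[2^{-n},1]$. Let the centres and couplings be independent and uniform, and put $N=n^2$. The $K2^n$ lines lie in an interval of length $n+2$. Almost all of them therefore share an interval of length $T^{-2}$ with $2^{n-O(\log n)}$ others. Under (H4) and the stated noise bound, Theorem 1 still identifies and quantifies every radical in time $n^{O(1)}$.

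### 3.2. First-order NMR spin systems

Eq. (2) also describes a weakly coupled NMR spin system. Each group of magnetically equivalent nuclei is a vertex of the coupling graph and contributes one multiplet. Each edge is a coupling shared by two multiplets. If every vertex has degree at least 3, then (H3) holds.

Suppose that (H1) and (H2) hold, and apply Theorem 1 with $N^7$ in place of $N$, under the corresponding width and noise conditions. With probability at least $1-N^{-2}$, distinct couplings differ by more than $4N^{-7}$. Matching the recovered values then reconstructs the whole coupling graph from one one-dimensional spectrum.

### 3.3. Unfavorable cases

Neither (H2) nor (H3) can simply be dropped. Since $\cos\theta\cos2\theta=\sin4\theta/(4\sin\theta)$, two protons with couplings $a$ and $2a$ imitate one nucleus of spin $3/2$. Two doublets with equal intensities and line shapes give four equal lines, which can be paired in three ways.

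## 4. Discussions and conclusions

Within the model, separation does not require several mixtures, varying proportions or regions free of overlap. With the stated probability the procedure also returns no spurious species. The limiting quantity is the noise relative to the weakest line, and Theorems 1 and 2 agree on its exponent.

The restrictions matter. The constant $C$ is very large, so the theorem gives no usable numerical tolerance for small spin adducts at ordinary line widths. The procedure has not been tested on measured data. Line shapes are treated as nuisance parameters and are not returned. Second-order shifts, widths that vary between the lines of one species, and anisotropic spectra such as the frozen-tissue spectra of [3] lie outside Eq. (2).

## Appendix A

### A.1. Notation and elementary bounds

We write $X\lesssim X'$ or $X=O^*(X')$ if $|X|\le N^{C'}X'$, where $C'$ depends only on $m_0$. The constants are chosen in this order.

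- $C_0$ is such that, for each pattern, the sets $\{|\psi|<N\kappa\}$ and $\{|\psi'|<N\kappa\}$ have normalized measure at most $N^{-2}$. We also take $\kappa\le1/N$.
- $C_1$ is so large that each of the finitely many hidden factors below is at most $\eta^{-1/20}$.
- $C$, and then $N_0$, are sufficiently large.

Levels $\tau$ are powers of two between $2^{-N-1}$ and $2\eta^{-11}$.

Let $\omega$ list the centres and the halves of the distinct couplings. Let $\vartheta$ be uniform on the corresponding torus, with coordinates $\phi_k$ and $\theta_{kj}$ modulo $2\pi$. A shared coupling gives a single coordinate. The symbol $\mathbb E$ averages over $\vartheta$ and over $x\in[1,2]$. Put

$$z_k=c_ke^{i\phi_k}\Pi_k(\theta_k)/\tau,\qquad s_k=\mathbb E\log(1+|z_k|^2),$$

so that $F_k(t)/\tau=\Lambda_k(t)z_k(t\omega)$. By (H4), $\Lambda_k$ extends to an entire function with $\Lambda_k(t)=1+O(1/T)$ for complex $|t|\le4T$.

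For a set $U$ of species, $z_U$ and $F_U$ denote sums over $U$. Call $(U,\tau)$ *quiet* if $s_k\le5\eta$ for all $k\in U$.

We shall use

$$\min(1,y^2)\le2\log(1+y^2)\lesssim\frac{y^2}{1+y^2}\qquad(|y|\le4^N).\tag{A.1}$$

Since $\mathbb E\log|\Pi_k|=-\log L_k$, Jensen's inequality gives

$$\mathbb E\log(1+y^2\Pi_k^2)\ge\log2\qquad(y\ge L_k).\tag{A.2}$$

Together with (5) and $|\Pi_k|\le\Pi_k^+\le2$, these imply

$$2^{-N}\le1/L_k\le Q_k\le2\eta^{-10}.\tag{A.3}$$

**Weights.** A *weight of species $k$* is a function $W=\varphi(\Pi_k^2)$ or $W=\varphi((\Pi_k^+)^2)$, where $\varphi$ is concave and nondecreasing with $\varphi(0)=0$. Setting $\theta_{kj}=0$ in $W$ gives a function $W^*$ with

$$\psi_{kj}^2W^*\le W\le W^*.\tag{A.4}$$

Hence, under the probability measure proportional to $W\,d\vartheta$, the conditional density of $\theta_{kj}$ given the other angles is bounded by a constant.

For weights of at most 80 distinct species and exponents $0<p_i\le1$, we also have

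$$\mathbb E\prod_iW_i^{p_i}\lesssim\prod_i(\mathbb EW_i)^{p_i}.\tag{A.5}$$

To see this, set all shared angles to zero. The weights increase and become independent. By (A.4) and (H3), each mean grows by a factor $e^{O(\log N)}$. Jensen's inequality finishes the argument. The bound remains true if two further angles are set to zero in each weight on the left.

**Finite differences.** Let $D_kH(z)=H(z+z_k)-H(z)$ and $D_I=\prod_{k\in I}D_k$. Suppose that $H$ and its real derivatives up to order $p\le80$ are $\lesssim1$ on $|z|\le4^N$. Then

$$H(z_U)=\sum_{I\subset U,\ |I|<p}D_IH(0)+O^*\Big(\sum_{I\subset U,\ |I|=p}\ \prod_{k\in I}\min(1,|z_k|)\Big).\tag{A.6}$$

Indeed,
$$\prod_{k\in U}(1+D_k)=\sum_{|I|<p}D_I+\sum_{|I|=p}D_I\prod_{l\in U,\ l>\max I}(1+D_l).$$
The last product is a translation. Bound $D_k$ by a derivative when $|z_k|\le1$, and by the triangle inequality otherwise. The same formula holds with $F_k/\tau$ in place of $z_k$.

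### A.2. From the band to the torus

Call $H(\vartheta,x,\Delta,z)$ *regular* if its mixed derivatives of order at most 80 in $(\vartheta,\Delta)$ and of order $q\le80$ in $z$ are $\lesssim(1+|z|)^{-q}$. Here $|z|\le4^N$, and $\Delta$ is a real vector of dimension $\lesssim1$ with $\|\Delta\|_\infty\le1$. Both $\Psi$ and $\tilde\Psi$ are regular.

Let $\Omega(y)=\int_1^2e^{-ixy}dx$, so that $|\Omega(y)|=|\sin(y/2)/(y/2)|$. For $v\in\mathbb Z^{n_k}$, let $\nu(k,v)$ be the integer vector of the character $e^{2i(\phi_k+v\cdot\theta_k)}$. Its frequency is $\nu(k,v)\cdot\omega=2g_k+v\cdot a_k$.

**Lemma 1.** *Fix a list of $\lesssim1$ regular functions. There is a nonrandom set $\mathcal N$ of integer vectors with $\|\nu\|_1\le T$, containing all $\nu(k,d\mathbf e_j)$ with $|d|\le2m_0^2$, such that the following hold with probability at least $1-1/(2N)$.*

1. *If $\nu\ne0$ is a combination of at most four elements of $\mathcal N$, with integer coefficients of modulus at most $\eta^{-4}$, then $|\nu\cdot\omega|>T^{-1/2}$.*
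2. *For every quiet $(U,\tau)$, every listed $H$ and every $\|\Delta\|_\infty\le\eta$,*
$$\langle H(t\omega,x,\Delta,F_U/\tau)\rangle=\mathbb EH(\vartheta,x,\Delta,z_U)+O^*(\eta^{40}).$$
3. *Let $(U,\tau)$ be quiet, $\Phi\in\{\Psi,\tilde\Psi\}$ and $f=\Phi(z_U)$. Then $\hat f\lesssim\eta^{40}$ outside $\mathcal N$. For every real $\lambda$,*
$$\langle\Phi(F_U/\tau)e^{-i\lambda t}\rangle=\hat f(\nu)\,\Omega(T(\lambda-\nu\cdot\omega))+O^*(\eta^{40}),$$
*where $\nu\in\mathcal N$ has the frequency nearest to $\lambda$.*

Uniformity in $U$ and $\Delta$ is needed because the procedure chooses them from the data.

*Proof.* **Step 1: stability.** Consider functions $f(\vartheta,x,u)$ with $u\in\mathbb C^K$ and $\|u-\mathbf 1\|_\infty\le1$. Torus means and Fourier coefficients refer to $u=\mathbf 1$. Put $f[t]=f(t\omega,t/T,(\Lambda_k(t))_k)$.

Call $f$ *$B$-tame* if $|f|\le B$ and, for all $x$ and $0<\delta\le1$, the function
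$$\sup\{|f(\vartheta',x,u)-f(\vartheta,x,\mathbf 1)|:\ \|\vartheta'-\vartheta\|_\infty\le\delta,\ \|u-\mathbf 1\|_\infty\le\delta\}$$
has $\vartheta$-mean at most $B\delta^{1/3}$.

Suppose that $H,\nabla_\vartheta H\lesssim1$ and $\nabla_zH\lesssim1/(1+|z|)$. Then $H(\vartheta,x,\sum_{k\in I}u_kz_k)$ is $O^*(1)$-tame for every set $I$. Indeed, outside a set of measure $\lesssim\delta^{1/3}$:

- every $\theta_{kj}$ is at distance at least $\delta^{1/3}$ from the zeros of $\psi_{kj}$;
- $|z_I|\ge\delta^{1/3}\max_{k\in I}|z_k|$, because the phase of the largest term is uniform given the moduli and the other phases.

At such points each term changes by a relative amount $\lesssim\delta^{2/3}$, and the sum by a relative amount $\lesssim\delta^{1/3}$. This proves the claim when these changes are small. Otherwise $\delta\gtrsim1$, and boundedness suffices.

If an $O^*(1)$-tame $f$ does not depend on $x$, translating one coordinate by half a period of the character gives

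$$\hat f(\nu)\lesssim\|\nu\|_\infty^{-1/3}.\tag{A.7}$$

**Step 2: three random times.** Let $\mathbf t=(t_1,t_2,t_3)$ be uniform on $[T,2T]^3$. Let $\varphi$ be the characteristic function of one coordinate $\omega_i$. For $h\in\mathbb Z^3\setminus\{0\}$, the density of $h\cdot\mathbf t$ is at most $1/T$. By Plancherel's theorem, the mean of $|\varphi(h\cdot\mathbf t)|^2$ is therefore $O(N/T)$.

By Jackson's theorem, a 1-Lipschitz function on the 3-torus is within $O(1/d)$ of a trigonometric polynomial of degree $d$. The nonconstant coefficients of that polynomial have bounded $\ell^2$ norm. So the Kantorovich distance between the conditional law of $\omega_i\mathbf t$, given $\mathbf t$, and the uniform law has mean
$$O\big(1/d+(d^3N/T)^{1/2}\big)\lesssim T^{-1/5}\qquad(d=\lceil T^{1/5}\rceil).$$

Couple each coordinate separately. We obtain independent uniform points $\vartheta^1,\vartheta^2,\vartheta^3$, independent of $\mathbf t$, with $\|t_j\omega-\vartheta^j\|_\infty\le T^{-1/10}$ except with probability $\lesssim T^{-1/10}$. Expanding the square shows that, for $B$-tame $f$,

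$$\mathbb E_\omega\,|\langle f[t]\rangle-\mathbb Ef|^2\lesssim B^2T^{-1/30}.\tag{A.8}$$

Now let $f$ be independent of $x$, and put $G(x)=f[Tx]\mathbf 1_{[1,2]}(x)$. We use the standard fourth-moment bound (compare [19])
$$\|\hat G\|_\infty^4\le\|G*G\|_1^2\le2\|G*G\|_2^2=2\int G(x_1)\overline{G(x_2)}G(x_3)\overline{G(x_1-x_2+x_3)}\,d\mathbf x .$$
Apply the same coupling, with fourth point $\vartheta^1-\vartheta^2+\vartheta^3$. This gives

$$\mathbb E_\omega\sup_\lambda|\langle f[t]e^{-i\lambda t}\rangle|^4\le2\sum_\nu|\hat f(\nu)|^4+O^*(B^4T^{-1/30}).\tag{A.9}$$

**Step 3: small sets of species.** For every level and every $f=\Phi(z_I)$ with $|I|<80$, put into $\mathcal N$ all $\nu$ with $|\hat f(\nu)|\ge\eta^{90}$. Add the prescribed vectors. By Parseval's identity and (A.7), the size of $\mathcal N$ and the lengths of its elements are bounded by a fixed power of $1/\eta$.

A fixed integer vector $\nu\neq0$ has $|\nu\cdot\omega|\le T^{-1/2}$ with probability at most $4NT^{-1/2}$. A union bound proves assertion 1.

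Subtract from $f$ its terms with coefficients of modulus at least $\eta^{90}$. The remainder is tame with a constant bounded by a fixed power of $1/\eta$. The fourth powers of its coefficients sum to $O^*(\eta^{180})$. By (A.9), its transform on the band is uniformly at most $\eta^{40}$, except with probability $\lesssim\eta^{20}$. Among the subtracted terms, those other than the nearest contribute $O^*(|\mathcal N|T^{-1/2})$. This proves assertion 3 for all $|I|<80$, whether quiet or not.

Next expand each listed $H$ in $\Delta$ to degree 39. The remainder is $O^*(\eta^{40})$. Apply (A.8) to each Taylor coefficient, for each level and each $|I|<80$. This proves assertion 2 for those sets. Apply (A.8) also to every product $\prod_{k\in I}\min(1,|u_kz_k|)$ with $|I|=80$, with tolerance $\eta^{40}$.

There are $\lesssim1$ functions in all. For large $C$, the total probability of failure is below $1/(2N)$.

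**Step 4: all quiet sets.** Use (A.6) with $p=80$, both on the torus and on the band. The main terms are the same linear combination of $\lesssim1$ functions covered by Step 3. The remainder has torus mean $\lesssim\eta^{40}$ by (A.1) and (A.5). By Step 3, its band mean satisfies the same bound. ∎

### A.3. Fourier coefficients on the torus

Put $h_k(v)=\mathbb E[\log(1+|z_k|^2)e^{-2iv\cdot\theta_k}]$. Define $\tilde h_k(v)$ likewise from $|z_k|^2/(1+|z_k|^2)$.

**Lemma 2.** *We have $h_k(0)=s_k$ and $h_k(\mathbf e_j)\gtrsim s_k$. For $v\ne0$ we have $|h_k(v)|\le(1-c_0)s_k$, where $c_0=c_0(m_0)>0$.*

*Let $(U,\tau)$ be quiet, $s=\max_{k\in U}s_k$ and $f=\Psi(z_U)$. Up to errors $O^*(\eta^{3/2})$:*

1. *$\hat f(\nu(k,v))=h_k(v)$ for $k\in U$, and the corresponding coefficient of $\tilde\Psi(z_U)$ is $\tilde h_k(v)$;*
2. *$|\hat f(\nu)|\le0.94s$ if the phase part of $\nu$ is $\phi_k+\phi_l$, with $k\ne l$ in $U$;*
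3. *all other coefficients of $f$ vanish.*

*Proof.* The value of $h_k(0)$ is immediate. A probability density on the circle that is bounded by a constant has all its nonconstant Fourier coefficients bounded away from 1 in modulus. By (A.4), this applies to $\theta_{kj}$ under the weight $\log(1+|z_k|^2)$. Choosing $j$ with $v_j\ne0$ gives the bound on $|h_k(v)|$.

For the lower bound, consider
$$\iota(G)=\mathbb E[\log(1+G^2\psi(\theta)^2)\cos2\theta].$$
On the $m$ points $\theta+\pi i/m$, $0\le i<m$, the values of $\cos2\theta$ sum to zero and $|\sin m\theta|$ is constant. For almost every $\theta$, therefore, $\psi^2$ is a strictly increasing function of $\cos2\theta$ on these points. Chebyshev's sum inequality gives $\iota(G)>0$ for $G\neq0$.

The same argument shows that both limits
$$\lim_{G\to0}\iota(G)/G^2=\mathbb E[\psi^2\cos2\theta],\qquad\lim_{G\to\infty}\iota(G)=\mathbb E[\log(\psi^2)\cos2\theta]$$
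are positive. Hence $\iota(G)$ is at least a constant times $\min(1,G^2)$. Conditioning on the other angles and using (A.1) gives $h_k(\mathbf e_j)\gtrsim s_k$.

Now apply (A.6) with $p=3$. By (A.5), the remainder has mean $\lesssim\eta^{3/2}$. The single terms are
$$\Psi(z_k)=e^{2i\phi_k}\log(1+|z_k|^2),$$
and they are $\pi$-periodic in each $\theta_{kj}$.

For a pair $k,l$, write $z_k=e^{i\phi_k}\pi_kG_k$, where $\pi_k$ is the product of the one or two unshared patterns supplied by (H3). Do the same for $l$. Put $y_k=\min(1,|G_k|)$ and $z_k^\flat=z_k\mathbf 1_{|G_k|\le1/3}$. Then
$$D_kD_l\Psi(0)-2z_k^\flat z_l^\flat\lesssim y_ky_l(y_k+y_l).$$
If both $|G_k|,|G_l|\le1/3$, this holds because the second derivatives of $\Psi(z)-z^2$ are $O(|z|^2)$. Otherwise it follows from $D_kD_l\Psi(0)\lesssim y_ky_l$. By (A.5), the right side has mean $\lesssim\eta^{3/2}$. The same argument applies to $\tilde\Psi$. This proves assertions 1 and 3.

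The line intensities $q_i$ of any pattern are moving averages, of length $m\ge2$, of a nonnegative sequence. Thus $q_{i-1}+q_{i+1}\ge q_i$, and so $\max q_i^2\le\frac23\sum q_i^2$. For a single nucleus of spin at least 1, the ratio is $1/m\le1/3$. In either case of (H3), therefore, $\max|\hat\pi_k|\le\frac23\|\pi_k\|_2$.

Integrate first over the angles of $\pi_k$ and $\pi_l$, and then use the Cauchy–Schwarz inequality. Every coefficient of $2z_k^\flat z_l^\flat$ has modulus at most
$$\tfrac89\|z_k^\flat\|_2\|z_l^\flat\|_2\le\tfrac89\cdot\tfrac{19}{18}s<0.94s .$$
Here we used $y\le\frac{19}{18}\log(1+y)$ for $0\le y\le1/9$. ∎

### A.4. Refinement of the species already found

Let $U$ be the set of species not yet found. Call a found species *correct* if its patterns are right and

$$\tilde c_k/c_k-1\lesssim\eta^{1/2},\qquad T|\tilde g_k-g_k|+T\|\tilde a_k-a_k\|_\infty\le\eta^4.\tag{A.10}$$

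For such a species, the entire function
$$(c_k/\tilde c_k)\,e^{i(g_k-\tilde g_k)Tx}\Lambda_k(Tx)-1$$
is $\lesssim\eta^{1/2}$ on $|x|\le4$. Its Taylor polynomial of degree $2N$ approximates it on $[1,2]$ to within $4^{-N}$. This polynomial and $\beta'=T(a_k-\tilde a_k)/2$ define a vector $\beta_k^*$ with
$$\|\beta_k^*\|\lesssim\eta^{1/2},\qquad |M_k(t;\beta_k^*)-F_k(t)|\le2\cdot4^{-N}.$$

Put $\alpha=\eta^{1/3}$. The procedure will maintain the following invariant.

**(I)** *The pair $(U,\tau)$ is quiet. Every found species is correct and satisfies $\|\beta_k-\beta_k^*\|\le\alpha\min(1,\tau/\Theta_k)$.*

Assume (I), and put
$$\rho_k=\frac{\Theta_k}{\tau}(\beta_k^*-\beta_k),\qquad\chi_k=(1-b_k^{-2})^{1/2},\qquad Z=F_U/\tau .$$
Then $\|\rho_k\|\le\alpha$ and $\tilde c_k\Pi_k^+=\Theta_kb_k\chi_k$.

Derivatives of $\Pi_k$ of bounded order are $\lesssim\Pi_k^+$. Derivatives of $\log\Pi_k^+$ of bounded positive order are $\lesssim1$. In particular $V_k\lesssim\chi_k$, and a shift of the angles by $O(\alpha)$ changes $\Pi_k^+$ and $\chi_k$ by a factor of at most 2.

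Let $E_k=(M_k(\cdot;\beta_k^*)-M_k(\cdot;\beta_k))/\tau$. The noise bound and Taylor's theorem on the ball $\|\beta\|\le2\alpha$ give

$$R/\tau=Z+\sum_{k\notin U}E_k+O^*(\eta^{40}),\qquad E_k=b_k\big(V_k\cdot\rho_k+O^*(\alpha^2\chi_k)\big).\tag{A.11}$$

Treating the cases $b_k^2\le2$ and $b_k^2>2$ separately, we get

$$\min(1,|E_k|)\lesssim\chi_k,\qquad\min(1,|E_k-E_k/b_k|)\lesssim\chi_k^2.\tag{A.12}$$

The functions $V_k$, $\chi_k$ and $1/b_k$ are regular functions of $(\phi_k,\theta_k)+x\Delta_k$, evaluated at $\vartheta=t\omega$. Here $\Delta_k=T(\tilde g_k-g_k,(\tilde a_k-a_k)/2)$. Their form depends only on $k$ and $Q_k$, and by (A.3) there are $\lesssim1$ possibilities.

As the list in Lemma 1 we take, for all these possibilities and all $k\ne l$, the entries of
$$\chi_k^2,\quad\chi_k\chi_l^2,\quad\frac{\chi_k^2|z|^2}{1+|z|^2},\quad\frac{\overline{V_k}V_l^{\mathsf T}}{b_k},\quad\overline{V_k}\operatorname{cl}(z/b_k),\quad\overline{V_k}V_k^{\mathsf T}.$$
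From now on we work on the event of Lemma 1. For found species $k\neq l$, (A.5) gives

$$\langle\chi_k^2\rangle\lesssim\eta^{20},\qquad\langle\chi_k\chi_l^2\rangle\lesssim\eta^{30},\qquad\langle\chi_k^2\min(1,|Z|^2)\rangle\lesssim\eta^{21}.\tag{A.13}$$

The next two listed functions have torus mean zero, by integration over $\phi_k$. Hence

$$\langle\overline{V_k}V_l^{\mathsf T}/b_k\rangle\lesssim\eta^{40},\qquad\langle\overline{V_k}\operatorname{cl}(Z/b_k)\rangle\lesssim\eta^{40}.\tag{A.14}$$

**Lemma 3.** *Under (I), the update (6) gives $\|\beta_k-\beta_k^*\|\le\alpha\tau/(2\Theta_k)$.*

*Proof.* We first bound $\Gamma_k^{-1}$. Take a unit parameter vector $v$, with polynomial part $q(x)$ and coupling part $v'$. On the torus, where the shift can be removed by translation,
$$V_k\cdot v=e^{i\phi_k}\frac{\chi_k}{\Pi_k^+}\Big(q(x)\Pi_k+x\sum_jv_j'\,\partial_j\Pi_k\Big).$$
The summands are orthogonal, because $\partial_j\Pi_k$ is odd in $\theta_{kj}$ and all the other factors are even in it.

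Under the weight $\chi_k^2$, each angle has bounded density. By the choice of $\kappa$, all $|\psi_{kj}|$ and $|\psi_{kj}'|$ are then at least $N\kappa$ with probability at least $1/2$. On that event $|\Pi_k|\ge\Pi_k^+/2$ and $|\partial_j\Pi_k|\ge\kappa\Pi_k^+$. By (5),
$$\mathbb E|V_k\cdot v|^2\ge\kappa^2\eta^{20}/2.$$
Lemma 1 now gives $\|\Gamma_k^{-1}\|\lesssim\eta^{-20}$.

Insert (A.11) into the mean in (6), and replace $E_l$ by $E_l/b_l$ for every $l\ne k$. The function $\operatorname{cl}$ is bounded and Lipschitz. By (A.12) and (A.13), this replacement changes the mean by $O^*(\eta^{30})$. After dropping the $O^*(\eta^{40})$ term, the argument of $\operatorname{cl}$ is $Z/b_k+u$, where
$$u=V_k\cdot\rho_k+\frac1{b_k}\sum_{l\ne k}V_l\cdot\rho_l+O^*\Big(\alpha^2\sum_l\chi_l\Big),\qquad u\lesssim\alpha\sum_l\chi_l .$$
All sums here run over found species. We also have
$$\operatorname{cl}(z+u)=\operatorname{cl}(z)+u+O\big(|u|\min(1,|z|^2)+|u|^2\big).$$
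Using (A.13), (A.14) and $2\chi_k\chi_l\le\chi_k^2+\chi_l^2$, we obtain
$$\operatorname{Re}\langle\overline{V_k}\operatorname{cl}(R/(\tau b_k))\rangle=\Gamma_k\rho_k+O^*(\alpha^2\eta^{20}+\alpha\eta^{21}+\eta^{30}).$$
The error after the update is therefore $\lesssim\alpha^2\tau/\Theta_k$, which proves the lemma. ∎

### A.5. Extraction of a new species

**Lemma 4.** *Assume (I). If no peak has height at least $\eta$, then $(U,\tau/2)$ is quiet. Otherwise the rules below return a correct estimate of a species in $U$.*

*Proof.* Let $f=\Psi(z_U)$. By (A.11)–(A.13) and Lemma 1,

$$J(\lambda)=\hat f(\nu)\,\Omega(T(\lambda-\nu\cdot\omega))+O^*(\eta^{10}),\tag{A.15}$$

where $\nu\in\mathcal N$ has the nearest frequency. The analogous formula holds for $\tilde J$.

The frequencies are $T^{-1/2}$-separated. Moreover $|\Omega(y)|\le2/|y|$, and $1-|\Omega(y)|$ is at least a constant times $\min(1,y^2)$. It follows that:

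- the peaks correspond to distinct vectors $\nu\in\mathcal N$;
- a peak has height $|\hat f(\nu)|+O^*(\eta^{10})$ and position $\nu\cdot\omega+O^*(\eta^{35/8}/T)$;
- every $\nu$ with $|\hat f(\nu)|\ge\eta^{5/4}$ has a peak.

Consider an integer relation among at most four peak positions, with coefficients of modulus at most $\eta^{-4}$. By assertion 1 of Lemma 1, it holds to within $T^{-2/3}$ exactly when it holds for the vectors $\nu$. All relations below are tested with this tolerance.

If $U$ is empty, there are no peaks. If no height reaches $\eta$, Lemma 2 gives $s_k\le5\eta/4$ for all $k\in U$. Halving $\tau$ multiplies $s_k$ by at most 4, which proves the first assertion. Suppose now that some height reaches $\eta$.

**Centre.** By Lemma 2, every coefficient other than those at the vectors $\nu(k,0)$ has modulus at most $\max(0.94,1-c_0)s+O^*(\eta^{3/2})$. So the highest peak corresponds to $\nu(k,0)$ for some $k\in U$. Its height is $s_k+O^*(\eta^{3/2})$, and $s_k\ge\eta/2$. Define $2\tilde g_k$ to be its position.

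**Satellites.** By Parseval's identity there are $\lesssim\eta^{-5/2}$ peaks. We can therefore choose a threshold in $[\eta^{5/4},2\eta^{5/4}]$ at distance at least $\eta^4$ from every height. Keep each peak above this threshold whose mirror image about $2\tilde g_k$ is also a peak.

By Lemma 2, every peak has phase part $2\phi_l$ or $\phi_l+\phi_{l'}$. Two such parts sum to $4\phi_k$ only if both equal $2\phi_k$. The retained peaks are thus of the form $\nu(k,v)$, with $v$ in a set $\mathcal V\subset\mathbb Z^{n_k}$.

The function $f$ is exactly even in each $\theta_{kj}$. By the choice of threshold, $\mathcal V$ is therefore closed under changing the sign of any coordinate. It contains every $\pm\mathbf e_j$, since $h_k(\mathbf e_j)\gtrsim\eta$. By (A.7), its elements satisfy $2\|v\|_\infty\le\eta^{-4}$.

**Couplings.** We observe the offsets of the retained peaks from $2\tilde g_k$. These approximate the numbers $v\cdot a_k$, but the vectors $v$ are not yet known.

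Introduce a symbol $[v]$ for each retained peak. Test all relations $v-v'=dv''$ with integers $|d|\le\eta^{-4}$. Form the rational vector space generated by the symbols, subject to the relations found.

One of these relations is $[v]-[-v]=2[v]$. Changing the signs of $v$ one at a time also gives $[v]-[-v]=\sum_j2v_j[\mathbf e_j]$. Hence the $[\mathbf e_j]$ span the space, and $[v]\mapsto v$ is an isomorphism onto $\mathbb Q^{n_k}$. Linear algebra thus recovers $\mathcal V$ up to an invertible linear map.

Let $A=\sum_{v\in\mathcal V}vv^{\mathsf T}$. The score $v^{\mathsf T}A^{-1}v$ is invariant under such maps, so it can be computed. In the true coordinates $A$ is diagonal by sign symmetry, and the score is $\sum_jv_j^2/A_{jj}$.

Scan $\mathcal V$ in order of increasing score, keeping each vector that is outside the span of those already kept. Any vector other than the $\pm\mathbf e_j$ lies in the span of coordinate vectors of strictly smaller score. The scan therefore keeps exactly one of $\pm\mathbf e_j$ for each $j$. The absolute values of the corresponding offsets are the $\tilde a_{kj}$. They and $\tilde g_k$ satisfy (A.10).

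**Patterns.** Fix $j$. Let $p(\theta)$ and $\tilde p(\theta)$ be the conditional means of $\log(1+|z_k|^2)$ and $|z_k|^2/(1+|z_k|^2)$, given $\theta_{kj}=\theta$. Differentiation gives
$$\psi_{kj}\,p'=2\psi_{kj}'\,\tilde p.$$
By (A.1) and (A.4), $\tilde p\gtrsim\eta\,\psi_{kj}^2$.

For distinct patterns $\psi_1,\psi_2$, put $\mathcal W=\psi_1'\psi_2-\psi_1\psi_2'$. This is not identically zero, since both patterns equal 1 at the origin. Define
$$\mathcal T(\psi_1,\psi_2)=\mathbb E[(2\psi_1'\tilde p-\psi_1p')\psi_2\mathcal W].$$
If $\psi_1$ is the true pattern, then $\mathcal T=0$. If $\psi_2$ is the true pattern, then $\mathcal T=2\mathbb E[\tilde p\,\mathcal W^2]\gtrsim\eta$.

Now $\mathcal T$ is a fixed linear combination of $h_k(d\mathbf e_j)$ and $\tilde h_k(d\mathbf e_j)$ with $|d|\le2m_0^2$. By (A.15) and Lemma 2, the values of $J$ and $\tilde J$ at $2\tilde g_k+d\tilde a_{kj}$ give these numbers to within $O^*(\eta^{3/2})$. The true pattern is thus the only $\psi_1$ for which every estimated $|\mathcal T(\psi_1,\psi_2)|$ is below $\eta^{5/4}$.

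**Concentration.** The function $S(c)=\mathbb E\log(1+c^2\Pi_k^2/\tau^2)$ is now known. By (A.1), its logarithmic derivative $cS'(c)/S(c)$ is $\gtrsim1$ on $(0,2]$, and it is at most 2. Search a geometric grid of ratio $1+\eta$ in $[w/2,2]$, and choose $\tilde c_k$ so that $S(\tilde c_k)$ is closest to the height of the highest peak. That height is $S(c_k)(1+O^*(\eta^{1/2}))$, so (A.10) holds. ∎

### A.6. Proof of Theorem 1

Suppose that all found species are correct. After step 1 of the procedure we have $s_k\le\tau^{-2}\le\eta$ and $\|\beta_k^*\|\le\alpha$. By (A.3), also $\Theta_k\le\tau$. So (I) holds.

Step 4 preserves (I). Quietness follows from Lemma 4, and the error bound for updated species from Lemma 3. For a species with $\tau>2\Theta_k$, the required bound does not change. By Lemma 4, step 5 adds one new correct species.

The procedure therefore stops after at most $K+1$ passes, each with $O(N)$ levels. At that point (I) holds with $\tau\le\varepsilon w$. Any remaining species would have $s_k\ge\log2$ by (A.2), so $U$ is empty.

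By (A.3) and (A.10), $\Theta_k\ge w/2$. Hence $\|\beta_k-\beta_k^*\|\le2\alpha\varepsilon$, and each coupling has error at most $4\alpha\varepsilon/T\le\varepsilon/N$. The remaining accuracy claims follow from (A.10).

Finally, the procedure uses polynomially many means, over the band or over known torus distributions, and every integrand is $\lesssim1$. Estimate each mean from fresh random samples. By Hoeffding's inequality, polynomially many samples give accuracy $\eta^{40}$ for all of them, except with probability $1/(2N)$. These errors are absorbed by the error terms above and by the slack in (5). All other steps are searches of polynomial size or linear algebra. ∎

### A.7. Proof of Theorem 2

Let the centre be uniform on $[-1,1]$, and put $q=\lceil n/\log_2n\rceil$. Take $n-q$ large couplings, uniform on $[1/2,1]$. Take $q$ small couplings
$$a_j=n^{-3/2}u_j^{1/2},\qquad u_j\text{ uniform on }[j,j+n^{-2}],\qquad1\le j\le q.$$
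All are independent, and their densities are at most $2n^4\le N$.

**A second set of couplings.** Put $P(X)=\prod_j(X-u_j)$ and $A_j=(j-1)!(q-j)!$. For $|X-j|\le2n^{-2}$,
$$\prod_{i\ne j}|X-u_i|=(1+o(1))A_j.$$
So the polynomial $P-n^{-4}\min_iA_i$ has real roots $u_j'$ with
$$\max_j|u_j'-u_j|=(1+o(1))n^{-4}.$$
Let $a'$ be the resulting couplings, with the large ones unchanged. The sorted lists $a$ and $a'$ differ in some entry by at least $n^{-6}/3>2/N$. No estimate is within $1/N$ of both.

The map $u\mapsto u'$ is a translation in the coefficients of $P$. It is therefore injective, and its Jacobian is a ratio of Vandermonde determinants, equal to $1+O(q^2n^{-4})$. The point $u'$ lies in the original box with probability $1-O(qn^{-2})$. Hence the laws of $a$ and $a'$ are at total variation distance $o(1)$.

**Comparison of the two spectra.** There are three ranges of $t$.

For $t\le\sqrt n$, every small angle $a_jt/2$ or $a_j't/2$ is at most $n^{-1/2}$. By Newton's identities, $u$ and $u'$ have equal power sums of every order below $q$. The Taylor coefficients of $-\log\cos y$ are nonnegative and sum to $-\log\cos1<1$. The logarithms of the two products of small cosines thus differ by at most $qn^{-q}\le q2^{-n}$. The same bound holds for the difference of the two transforms.

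For $\sqrt n\le t\le nN^D$, fix $\delta>0$. Choose $\delta'>0$ so that $\log(|\cos\theta|+\delta')$ has mean below $-(1-\delta/2)\log2$. This function is bounded and Lipschitz. For each large coupling, its mean at $\theta=a_jt/2$ approaches the uniform mean, uniformly in this range of $t$. Apply Hoeffding's inequality on a grid of polynomial size. With probability $1-o(1)$, the product of the large cosines has modulus at most $2^{-(1-\delta)n}$ throughout the range. This product is a factor of both transforms.

For $t\ge nN^D$, the Lorentzian factor is at most $e^{-n}$.

Let $\delta$ tend slowly to zero. With probability $1-o(1)$, the two transforms then differ everywhere by at most $w^{1-o(1)}$.

**Conclusion.** Consider two noises. The first is zero. The second changes the transform for $a$ into the transform for $a'$ when the bound just proved holds, and is zero otherwise. Let an estimator succeed with probabilities $p_1$ and $p_2$ under these noises.

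Given the exact transform for $a'$, it is within $1/N$ of $a'$ with probability at least $p_1-o(1)$, and within $1/N$ of $a$ with probability at least $p_2-o(1)$. These events are disjoint, so $\min(p_1,p_2)\le1/2+o(1)$. ∎

## References

[1] O. Steinbock, B. Neumann, B. Cage, J. Saltiel, S.C. Müller, N.S. Dalal, A demonstration of principal component analysis for EPR spectroscopy: identifying pure component spectra from complex spectra, Anal. Chem. 69 (1997) 3708–3713.

[2] J.Y. Ren, C.Q. Chang, P.C.W. Fung, J.G. Shen, F.H.Y. Chan, Free radical EPR spectroscopy analysis using blind source separation, J. Magn. Reson. 166 (2004) 82–91.

[3] C. Chang, J. Ren, P.C.W. Fung, Y.S. Hung, J.G. Shen, F.H.Y. Chan, Novel sparse component analysis approach to free radical EPR spectra decomposition, J. Magn. Reson. 175 (2005) 242–255.

[4] R. Das, M.K. Bowman, H. Levanon, J.R. Norris, Simplification of complex EPR spectra by cepstral analysis, J. Phys. Chem. A 111 (2007) 4650–4657.

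[5] D. Jeannerat, G. Bodenhausen, Determination of coupling constants by deconvolution of multiplets in NMR, J. Magn. Reson. 141 (1999) 133–140.

[6] D. Jeannerat, C. Cobas, Application of multiplet structure deconvolution to extract scalar coupling constants from 1D nuclear magnetic resonance spectra, Magn. Reson. 2 (2021) 545–555.

[7] D.R. Duling, Simulation of multiple isotropic spin-trap EPR spectra, J. Magn. Reson. B 104 (1994) 105–110.

[8] S. Stoll, A. Schweiger, EasySpin, a comprehensive software package for spectral simulation and analysis in EPR, J. Magn. Reson. 178 (2006) 42–55.

[9] A. Moitra, Super-resolution, extremal functions and the condition number of Vandermonde matrices, in: Proc. STOC, 2015.

[10] D. Batenkov, G. Goldman, Y. Yomdin, Super-resolution of near-colliding point sources, arXiv:1904.09186.

[11] X. Chen, D.M. Kane, E. Price, Z. Song, Fourier-sparse interpolation without a frequency gap, in: Proc. FOCS, 2016.

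[12] D. Cai, X. Chen, X. Shao, Y. Wang, Improved algorithms for learning Fourier-sparse signals, arXiv:2608.06385.

[13] A. Bhaskara, M. Charikar, A. Moitra, A. Vijayaraghavan, Smoothed analysis of tensor decompositions, in: Proc. STOC, 2014.

[14] N. Kayal, C. Saha, Reconstruction of non-degenerate homogeneous depth three circuits, in: Proc. STOC, 2019.

[15] D.A. Spielman, S.-H. Teng, Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time, J. ACM 51 (2004) 385–463.

[16] M. Zibulevsky, B.A. Pearlmutter, Blind source separation by sparse decomposition in a signal dictionary, Neural Comput. 13 (2001) 863–882.

[17] A.J. Viterbi, A.M. Viterbi, Nonlinear estimation of PSK-modulated carrier phase with application to burst digital transmission, IEEE Trans. Inform. Theory 29 (1983) 543–551.

[18] P.J. Bickel, One-step Huber estimates in the linear model, J. Amer. Statist. Assoc. 70 (1975) 428–434.

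[19] W.T. Gowers, A new proof of Szemerédi's theorem, Geom. Funct. Anal. 11 (2001) 465–588.
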